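\documentclass[12pt,numbers]{elsarticle}
\journal{}
\usepackage{amsmath,amssymb,amsthm,enumitem,geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\Sym}{\mathrm{Sym}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\begin{frontmatter}

\title{Log-concavity of Wishart sums and differences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a signed sum of finitely many independent central Wishart matrices, of any size and with arbitrary scale matrices and degrees of freedom, is log-concave. Merge the summands that have the same sign and scale, and call a summand exposed if deleting it enlarges the domain of the moment generating function. The sum is log-concave if and only if every exposed summand has degrees of freedom at least the rank of its scale matrix plus one. For positive sums with nonsingular scales, this is a covering condition on the concentration ellipsoids. The proof rests on an exact description of the log-concave perturbations that make a non-log-concave central Wishart matrix log-concave. The method also classifies the log-concave multivariate gamma distributions with a nonsingular irreducible scale matrix, the log-concave pairs of Hermitian forms in a centred circular complex Gaussian vector and, apart from one borderline multiplicity, the log-concave pairs of quadratic forms in a centred real Gaussian vector.
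\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Let $\Sym_N$ be the space of real symmetric $N\times N$ matrices, and let
\[
\Lambda_N=\{\tfrac12,1,\ldots,\tfrac{N-1}{2}\}\cup(\tfrac{N-1}{2},\infty).
\]
For $a\in\Lambda_N$, the standard matrix gamma variable $W$ of size $N$ and shape $a$ is defined by $\EE[e^{\tr(TW)}]=\det(I-T)^{-a}$ for $T\prec I$. A \emph{pencil} of size $N$ is a nonzero linear map $A:\R^m\to\Sym_N$. We write $Y\sim\Gamma(a,A)$ for the random vector in $\R^m$ given by $\langle t,Y\rangle=\tr(A(t)W)$. Thus
\begin{equation}\label{eq:mgf}
\EE[e^{\langle t,Y\rangle}]=P_A(t)^{-a},\qquad t\in D_A,
\end{equation}
where
\[
P_A(t)=\det(I-A(t)),\qquad D_A=\{t\in\R^m:A(t)\prec I\}.
\]
For $N=m=1$, this is a gamma variable or its negative. If $2a$ is an integer, then $W=XX^{\top}$, where $X$ is an $N\times 2a$ matrix of independent $N(0,1/2)$ variables, so $Y$ is a sum of $2a$ independent copies of a vector of $m$ Gaussian quadratic forms. A \emph{noncentral version} of $Y$ is obtained by replacing $W$ with $(X+\mu)(X+\mu)^{\top}$ for a fixed matrix $\mu$ when $2a$ is an integer, or with a noncentral gamma variable of shape $a$ and unit scale when $N=1$.

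The family \eqref{eq:mgf} contains the Wishart distributions \cite{Muirhead} and the multivariate gamma distributions of Kibble \cite{Kibble} and of Krishnamoorthy and Parthasarathy \cite{KP}. Sums of Wishart matrices with unequal scales occur as scatter matrices of heteroscedastic samples and in the multivariate Behrens--Fisher problem \cite{Nel}, while differences occur as estimators of variance components. Their densities are rarely tractable, and already for two scalar summands they involve series of special functions \cite{GS}.

Gaunt and Ouimet \cite{GO} recently studied the shape of these densities for two scalar summands. They showed that a central gamma difference is log-concave exactly when both shapes are at least one, and they classified the log-concave sums when the scales agree, or when the summands are central and the shapes agree. Other one-dimensional criteria, in terms of the L\'evy measure, are due to Yamazato \cite{Yam82,Yam95}. In several variables, the existence of measures whose transform is a negative power of a polynomial is studied in \cite{KMS,SS}, and Wei \cite{Wei} proved that, for hyperbolic polynomials, these measures have log-concave densities when the exponent is sufficiently large. Our aim is to find necessary and sufficient conditions, for any number of summands and in any dimension. Closure under convolution does not give them, because a log-concave sum can have many summands that are not log-concave, and that do not even have a density.

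Theorem~\ref{thm:one} explains when this happens. If $Z$ is any log-concave random vector whose moment generating function is infinite outside $D_A$, then adding an independent $Y\sim\Gamma(a,A)$ preserves log-concavity, however small the shape $a$ may be. Conversely, if $P_A$ is irreducible and the domain for $Z$ reaches beyond $D_A$, then $Z+Y$ can be log-concave only if $a$ reaches a threshold fixed by the curvature of $\partial D_A$.

The first statement comes from Pr\'ekopa's theorem \cite{Prekopa} after a passage to the convex conjugate. Its closest precedents are the log-concavity of probabilities defined by convex constraints \cite{Prekopa} and the closure of the increasing hazard rate property under convolution \cite{BMP}. For the second statement we tilt the law towards $\partial D_A$. This replaces the tail asymptotics used in \cite{GO}, and follows the idea behind the limit laws for exponential families in \cite{BKR}.

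Theorem~\ref{thm:sum} turns these two statements into a criterion for sums. Its main consequence, Corollary~\ref{cor:wishart}, is the complete classification of log-concave sums and differences of central Wishart matrices. Corollary~\ref{cor:KP} treats multivariate gamma distributions with nonsingular irreducible scale matrices, and Corollary~\ref{cor:scalar} returns to scalar noncentral gamma variables. With the Helton--Vinnikov theorem \cite{HV}, we also treat arbitrary pairs of centred Gaussian quadratic forms. The real case, Corollary~\ref{cor:real}, leaves one multiplicity undecided, and the circular complex case, Corollary~\ref{cor:complex}, is complete. We have not found these multivariate classifications in the literature. Section~\ref{sec:results} contains the statements and Section~\ref{sec:proofs} the proofs.

\section{Results}\label{sec:results}

A random vector $Z$ is called log-concave if
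\[
\PP(Z\in\theta B+(1-\theta)B')\geq\PP(Z\in B)^{\theta}\,\PP(Z\in B')^{1-\theta}
\]
for all compact sets $B,B'$ and all $\theta\in(0,1)$. We write $D_Z$ for the interior of the convex set $\{t:\EE[e^{\langle t,Z\rangle}]<\infty\}$. For independent vectors, $D_{Z+Y}=D_Z\cap D_Y$. If $Y\sim\Gamma(a,A)$, or if $Y$ is a noncentral version, then $D_Y=D_A$, since $\langle t,Y\rangle$ is a combination of independent unit-scale gamma variables, possibly noncentral, whose coefficients are the eigenvalues of $A(t)$. Irreducibility of polynomials is understood over $\R$.

We rely on the following results of Pr\'ekopa \cite{Prekopa} and Borell \cite{Borell74,Borell75}; see also the review \cite{SW}.

\begin{lemma}[Log-concavity facts]\label{lem:facts}
A law on $\R^m$ that is not concentrated on a hyperplane is log-concave if and only if it has a density $e^{-V}$, where $V:\R^m\to(-\infty,\infty]$ is convex and lower semicontinuous. Such a density decays exponentially. Integrating out some of the variables of a log-concave function gives a log-concave function. Log-concavity of laws is preserved by affine maps, independent sums, exponential tilting and weak limits.
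\end{lemma}

The next lemma provides typical boundary points of $D_A$.

\begin{lemma}[Typical boundary points]\label{lem:typical}
Let $P_A$ be irreducible, let $R$ be a polynomial not divisible by $P_A$, and let $C$ be an open convex set with $0\in C$ and $C\not\subseteq D_A$. Then $R(t)\neq0$ for some $t\in C\cap\partial D_A$. In particular, $I-A(t)$ has a one-dimensional kernel for some $t\in C\cap\partial D_A$.
\end{lemma}

When $P_A$ is irreducible, we may therefore define
\begin{equation}\label{eq:rank}
r(A)=\max\ \dim\{A(c)v:c\in\R^m\},
\end{equation}
where the maximum is over all $t\in\R^m$ and $v\neq0$ such that $\ker(I-A(t))=\R v$. The space in \eqref{eq:rank} contains $v$, so $1\leq r(A)\leq\min\{m,N\}$. Geometrically, $r(A)-1$ is the number of nonzero principal curvatures of $\partial D_A$ at a typical point.

We need two sufficient conditions for a single summand. The first is classical, and the second is not needed for Wishart or multivariate gamma distributions.

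\begin{lemma}[One summand]\label{lem:single}
Let $A$ be a pencil of size $N$ on $\R^m$. Then $\Gamma(a,A)$ is log-concave if $2a\geq N+1$, and also if $m\leq3$ and $a=2$.
\end{lemma}

Our first theorem describes the effect of adding one summand to a general random vector.

\begin{theorem}[Adding one summand]\label{thm:one}
Let $Y\sim\Gamma(a,A)$, and let $Z$ be an independent random vector with $0\in D_Z$.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item If $Z$ is log-concave and $D_Z\subseteq D_A$, then $Z+Y$ is log-concave. The same holds for every noncentral version of $Y$.
\item If $P_A$ is irreducible, $D_Z\not\subseteq D_A$ and $Z+Y$ is log-concave, then $2a\geq r(A)+1$.
\end{enumerate}
In particular, if $P_A$ is irreducible, $2a<r(A)+1$ and $Z$ is log-concave, then $Z+Y$ is log-concave if and only if $D_Z\subseteq D_A$.
\end{theorem}

Now let $Y_j\sim\Gamma(a_j,A_j)$, $j=1,\ldots,k$, be independent vectors in $\R^m$, where $A_j$ has size $N_j$. Write $P_j=P_{A_j}$ and $D_j=D_{A_j}$. We call the index $j$, and the corresponding summand, \emph{exposed} if
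\begin{equation}\label{eq:exposed}
\bigcap_{i\neq j}D_i\not\subseteq D_j,
\end{equation}
and \emph{hidden} otherwise. An empty intersection is taken to be $\R^m$.

\begin{theorem}[Log-concavity of sums]\label{thm:sum}
Suppose that $P_1,\ldots,P_k$ are irreducible and distinct. Put $r_j=r(A_j)$ and $S=Y_1+\cdots+Y_k$.
\begin{enumerate}[label={\rm(\roman*)}]\setlength\itemsep{0em}
\item If $S$ is log-concave, then
\begin{equation}\label{eq:criterion}
2a_j\geq r_j+1\qquad\text{for every exposed }j.
\end{equation}
\item Suppose that each exposed $j$ satisfies at least one of the following conditions:
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item $r_j=N_j$;
\item $m\leq3$, $2a_j$ is an integer and $(r_j,2a_j)\neq(2,3)$.
\end{enumerate}
Then $S$ is log-concave if and only if \eqref{eq:criterion} holds.
\end{enumerate}
Both assertions remain valid if hidden summands are replaced by noncentral versions.
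\end{theorem}

We turn to Wishart matrices. Let $\Sigma=BB^{\top}$, where $B$ is $p\times N$ of rank $N\geq1$, and let $n/2\in\Lambda_N$. The Wishart distribution $\mathcal W_p(n,\Sigma)$ is the law of $2BWB^{\top}$, where $W$ is the standard matrix gamma variable of size $N$ and shape $n/2$. Summands with the same sign and scale can be merged by adding their degrees of freedom, so the distinctness assumption below loses no generality.

\begin{corollary}[Wishart sums and differences]\label{cor:wishart}
Let $W_j\sim\mathcal W_p(n_j,\Sigma_j)$, $j=1,\ldots,k$, be independent, let $\varepsilon_j\in\{-1,1\}$, and suppose that the matrices $\varepsilon_j\Sigma_j$ are distinct. Then $\sum_j\varepsilon_jW_j$ is log-concave if and only if
\[
n_j\geq\operatorname{rank}\Sigma_j+1\qquad\text{for every exposed }j.
\]
Here $j$ is exposed if and only if there is $T\in\Sym_p$ such that $\lambda_{\max}(\varepsilon_j\Sigma_jT)$ is positive and exceeds $\lambda_{\max}(\varepsilon_i\Sigma_iT)$ for all $i\neq j$. When the scale matrices are nonsingular, the following special cases hold.
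\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item Let $E_j=\{v:v^{\top}\Sigma_j^{-1}v\leq1\}$. The sum $W_1+\cdots+W_k$ is log-concave if and only if $E_j\subseteq\bigcup_{i\neq j}E_i$ whenever $n_j<p+1$.
\item If $\Sigma_1\succeq\Sigma_2$ and $\Sigma_1\neq\Sigma_2$, then $W_1+W_2$ is log-concave if and only if $n_1\geq p+1$. If $\Sigma_1-\Sigma_2$ is indefinite, it is log-concave if and only if $n_1,n_2\geq p+1$.
\item The difference $W_1-W_2$ is log-concave if and only if $n_1,n_2\geq p+1$.
\item Let $X$ have independent $N_p(0,\Sigma)$ columns, and let $C\neq0$ be symmetric. Then $XCX^{\top}$ is log-concave if and only if the largest positive eigenvalue and the smallest negative eigenvalue of $C$, whenever they exist, have multiplicity at least $p+1$.
\end{enumerate}
\end{corollary}

\begin{remark}
For $p\geq2$, a negative summand can hide a positive one, which is impossible for $p=1$. Take $p=2$, $n_1=n_2=n_4=3$, $n_3=1$ and
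\[
\Sigma_1^{-1}=\diag(7,1),\quad\Sigma_2^{-1}=\diag(1,7),\quad\Sigma_3^{-1}=3I,\quad\Sigma_4^{-1}=I.
\]
The disc $E_3$ protrudes from $E_1\cup E_2$ in the direction $(1,1)$, so $W_1+W_2+W_3$ is not log-concave. However, $W_1+W_2+W_3-W_4$ is log-concave. Indeed, if $-I\prec2T\prec\Sigma_i^{-1}$ for $i=1,2$, then $2T+I$ is positive definite with trace less than $4$. Hence $2T\prec3I$, and the third summand is hidden.
\end{remark}

\begin{remark}
The criterion is hard to check in general. Let $p\geq2$, let $C\in\Sym_p$ be nonzero, and take $K>\|C\|+1$. Add a Wishart matrix with one degree of freedom and inverse scale $KI$ to Wishart matrices with $p+1$ degrees of freedom and inverse scales $KI-C$ and $KI+e_ie_l^{\top}+e_le_i^{\top}$, $i<l$. By part (a), the sum fails to be log-concave exactly when some $v$ satisfies $v^{\top}Cv<0$ and $v_iv_l>0$ for all $i<l$. It is thus log-concave if and only if $C$ is copositive. By \cite{MK}, deciding log-concavity of a Wishart sum from its parameters is coNP-hard.
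\end{remark}

For $\Sigma\succ0$ of size $p$, the multivariate gamma distribution $\mathrm{MG}_p(a,\Sigma)$ is defined by \eqref{eq:mgf} with $A(t)=\Sigma^{1/2}\diag(t)\Sigma^{1/2}$. It exists for $a\in\Lambda_p$ and, depending on $\Sigma$, for other values of $a$; see \cite{Royen}. The matrix $\Sigma$ is called irreducible if the graph of its nonzero off-diagonal entries is connected.

\begin{corollary}[Multivariate gamma distributions]\label{cor:KP}
Let $\Sigma,\Sigma_1,\ldots,\Sigma_k$ be positive definite and irreducible.
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item For every $a>0$ for which it exists, $\mathrm{MG}_p(a,\Sigma)$ is log-concave if and only if $a\geq(p+1)/2$.
\item Let $Y_j\sim\mathrm{MG}_p(a_j,\Sigma_j)$ be independent with $a_j\in\Lambda_p$, and let $\varepsilon_j\in\{-1,1\}$ be such that the polynomials $\det(I-\varepsilon_j\Sigma_j\diag(t))$ are distinct. Then $\sum_j\varepsilon_jY_j$ is log-concave if and only if $a_j\geq(p+1)/2$ for every exposed $j$.
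\end{enumerate}
\end{corollary}

\begin{remark}
With independent coordinates the threshold is $a=1$, so arbitrarily weak correlations can raise it to $(p+1)/2$. For $p=2$, the density is an exponential factor times $s^{a-1}I_{a-1}(s)$, where $s$ is a multiple of $\sqrt{y_1y_2}$. The threshold $a=3/2$ matches the McKay Type I threshold in \cite[Corollary 2.8]{GO}.
\end{remark}

In one dimension, only the largest scale of each sign is exposed. The next corollary extends \cite[Theorem 2.3(iii),(iv) and Theorem 2.4(ii),(iv)]{GO}, and classifies all log-concave central gamma sums and differences.

\begin{corollary}[Noncentral gamma sums and differences]\label{cor:scalar}
Let $G_1,\ldots,G_k$ be independent gamma variables with shapes $a_j>0$, scales $b_j>0$ and noncentralities $\lambda_j\geq0$. Let $\varepsilon_j\in\{-1,1\}$ be such that the numbers $\varepsilon_jb_j$ are distinct, and put $S=\sum_j\varepsilon_jG_j$. If $a_j\geq1$ for every exposed $j$, then $S$ is log-concave. If $a_j<1$ and $\lambda_j=0$ for some exposed $j$, then $S$ is not log-concave.
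\end{corollary}

Finally, we consider two arbitrary quadratic forms, for which no decomposition into independent summands is given. Let $H_1,H_2$ be Hermitian $N\times N$ matrices, not both zero, and put $H(t)=t_1H_1+t_2H_2$. Factor
\begin{equation}\label{eq:factor}
\det(I-H(t))=\prod_{j=1}^kP_j(t)^{n_j}
\end{equation}
into distinct irreducible polynomials with $P_j(0)=1$. Let $D_j$ be the component of $\{P_j\neq0\}$ that contains the origin, and define exposed factors by \eqref{eq:exposed}.

\begin{corollary}[Pairs of real quadratic forms]\label{cor:real}
Let $H_1,H_2$ be real and let $x\sim N_N(0,I)$. If $(x^{\top}H_1x,x^{\top}H_2x)$ is log-concave, then $n_j\geq2$ for every exposed linear factor and $n_j\geq3$ for every exposed nonlinear factor. These conditions are also sufficient, provided that no exposed factor of degree at least three has $n_j=3$.
\end{corollary}

In the complex case there is no exception, and the factorization can be removed from the statement. Let $z$ have density $\pi^{-N}e^{-|z|^2}$ on $\mathbb C^N$. The law of $(z^*H_1z,z^*H_2z)/|z|^2$ is known as the numerical measure, or numerical shadow, of the matrix $H_1+iH_2$ \cite{Dunkl,GallaySerre}.

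\begin{corollary}[Pairs of Hermitian forms]\label{cor:complex}
\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]\setlength\itemsep{0em}
\item The pair $(z^*H_1z,z^*H_2z)$ is log-concave if and only if, whenever the largest eigenvalue of $H(t)$ is positive and simple, its eigenvector is a common eigenvector of $H_1$ and $H_2$.
\item Suppose that $N\geq4$ and that $I,H_1,H_2$ are linearly independent. The numerical measure of $H_1+iH_2$ has a density whose $(N-3)$th root is concave on its support if and only if, whenever the largest eigenvalue of $H(t)$ is simple, its eigenvector is a common eigenvector of $H_1$ and $H_2$.
\end{enumerate}
\end{corollary}

\begin{remark}
We expect \eqref{eq:criterion} to be sufficient without conditions (a) and (b) of Theorem~\ref{thm:sum}, which would remove the exception in Corollary~\ref{cor:real}. This is not proved here. Nor do we classify sums that have a noncentral exposed summand.
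\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:typical}}

The polynomials $P_A$ and $R$ are coprime, so their common real zeros form an algebraic set of dimension at most $m-2$, which does not contain the origin. The union of the lines through the origin that meet this set is semialgebraic of dimension at most $m-1$, and hence nowhere dense.

The open set $\{t\in C:\lambda_{\max}(A(t))>1\}$ is nonempty, because it contains $(1+\delta)t$ for any $t\in C\setminus D_A$ and small $\delta>0$. Choose a point $t'$ of this set that lies on none of the above lines. Then $t=t'/\lambda_{\max}(A(t'))$ belongs to $C\cap\partial D_A$. Since $P_A(t)=0$, we have $R(t)\neq0$.

For the last assertion, take $R$ to be a nonzero partial derivative of $P_A$. By Jacobi's formula, $R(t)\neq0$ implies $\adj(I-A(t))\neq0$, so the kernel is one-dimensional.

\subsection{Proof of Lemma~\ref{lem:single}}

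If $2a\geq N+1$, the density of $W$ is proportional to $\det(w)^{a-(N+1)/2}e^{-\tr w}$ on the positive definite cone. This is log-concave, and $Y$ is a linear image of $W$.

Now let $a=2$. By appending zero coordinates, we may take $m=3$. Replacing $A(t)$ by $A(t)\oplus\delta\diag(t)\oplus(-\delta\diag(t))$ adds to $Y$ an independent vector with a bounded, continuous, positive density, and this vector tends to zero in law as $\delta\downarrow0$. By Lemma~\ref{lem:facts}, we may therefore assume that $Y$ has a continuous positive density $f$.

Let $Y,Y'$ be independent copies, built from $N\times4$ Gaussian matrices $X,X'$, and put $\Xi=(X,X')$. With $J=\diag(I_4,-I_4)$,
\begin{equation}\label{eq:double}
\langle t,Y+Y'\rangle=\tr(A(t)\Xi\Xi^{\top}),\qquad\langle t,Y-Y'\rangle=\tr(A(t)\Xi J\Xi^{\top}).
\end{equation}
For a unit vector $\theta=(\theta_0,\ldots,\theta_4)\in\R^5$, let $K_\theta$ be the real $4\times4$ matrix of left multiplication by the quaternion with coordinates $\theta_1,\ldots,\theta_4$, and set
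\[
J_\theta=\begin{pmatrix}\theta_0I_4&K_\theta^{\top}\\K_\theta&-\theta_0I_4\end{pmatrix}.
\]
This matrix is symmetric, has trace zero and satisfies $J_\theta^2=I$, so it is orthogonally conjugate to $J$. The law of $\Xi$ is invariant under right multiplication by orthogonal matrices. Hence $J$ may be replaced by $J_\theta$ in \eqref{eq:double} without changing the joint law, and we may take $\theta$ uniform on the sphere and independent of $\Xi$. Since $J_\theta$ is linear in $\theta$,
\[
\big((Y+Y')/2,\,(Y-Y')/2\big)=_d(g(\Xi),\,L_\Xi\theta)
\]
for a function $g$ and linear maps $L_\Xi:\R^5\to\R^3$.

The vector $Y-Y'$ has a density conditionally on $Y+Y'$. The maps $L_\Xi$ have rank three almost surely. Indeed, the rows of $\Xi$ belonging to the appended diagonal blocks contribute to the three rows of $L_\Xi$ three independent vectors in $\R^5$, which are rotation invariant with absolutely continuous lengths. So $L_\Xi$ has a density on the space of $3\times5$ matrices.

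The projection of $\theta$ onto a three-dimensional subspace is uniform on the unit ball. Given $\Xi$, the vector $L_\Xi\theta$ is therefore uniform on a centred ellipsoid. By Anderson's theorem \cite{Anderson}, a translate of a centred ball $B$ meets this ellipsoid in no more volume than $B$ does. Thus, for all $y,h\in\R^3$,
\[
\PP(g(\Xi)\in y+B,\ L_\Xi\theta\in h+B)\leq\PP(g(\Xi)\in y+B,\ L_\Xi\theta\in B).
\]
The pair has the continuous density $8f(y+h)f(y-h)$. Shrinking $B$ gives $f(y+h)f(y-h)\leq f(y)^2$, so $f$ is log-concave.

\subsection{Proof of Theorem~\ref{thm:one}}

We begin part (i) by representing $Y$ as $Q(U)$, where $U$ has a density proportional to $e^{-\varphi}$ on an open convex set, in such a way that
\begin{equation}\label{eq:lift}
u\mapsto\varphi(u)-\langle t,Q(u)\rangle\quad\text{is convex whenever }A(t)\preceq I.
\end{equation}
There are three cases.

If $2a$ is an integer, take $U=X$ and $\varphi(X)=\tr(XX^{\top})$. For any mean matrix $\mu$, the function in \eqref{eq:lift} is $\tr(X^{\top}(I-A(t))X)$ plus an affine function, and is convex.

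If $N=1$, then $W$ has the noncentral gamma density
\[
f_{a,\lambda}(x)=e^{-\lambda-x}\sum_{l=0}^{\infty}\frac{\lambda^lx^{a+l-1}}{l!\,\Gamma(a+l)},\qquad x>0,
\]
for some $\lambda\geq0$. Termwise integration gives
\[
F(x):=\int_0^xe^yf_{a,\lambda}(y)\,\rd y=e^xf_{a+1,\lambda}(x).
\]
A noncentral gamma density with shape at least one is log-concave; see \cite[Theorem 1]{Yu} or \cite[Lemma 2.2]{GO}. Thus $\log F$ is a concave increasing bijection from $(0,\infty)$ onto $\R$, and its inverse $q$ is convex. The variable $U=\log F(W)$ has density $e^{u-q(u)}$, and $W=q(U)$. The function in \eqref{eq:lift} is $(1-A(t))q(u)-u$, which is convex.

In the remaining case, $Y$ is central, $N\geq2$ and $a>(N-1)/2$. Separating the last column in Bartlett's decomposition gives
\[
W=LL^{\top}+G\,e_Ne_N^{\top}.
\]
Here $L$ is an $N\times(N-1)$ matrix with positive diagonal and zeros above it, with density proportional to $e^{-\tr(LL^{\top})}\prod_{i<N}L_{ii}^{2a-i}$, and $G$ is an independent gamma variable of shape $a-(N-1)/2$. Write $G=q(u)$ as in the previous case. The function in \eqref{eq:lift} becomes
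\[
\tr(L^{\top}(I-A(t))L)-\sum_{i<N}(2a-i)\log L_{ii}+(1-A(t)_{NN})q(u)-u.
\]
It is convex in $(L,u)$ because $2a-i>0$ for $i<N$. This establishes \eqref{eq:lift}.

Next, translate $Z$ so that the affine hull of its support is a linear subspace $E$. Then $E^{\perp}\subseteq D_Z\subseteq D_A$. For $t\in E^{\perp}$, this gives $sA(t)\prec I$ for all real $s$, and hence $A(t)=0$. So $Y$ takes values in $E$, and we may assume that $E=\R^m$. By Lemma~\ref{lem:facts}, $Z$ has a density $e^{-V}$ with $V$ convex and lower semicontinuous.

Let $V^*(t)=\sup_y\{\langle t,y\rangle-V(y)\}$. If $V^*(t)<\infty$ and $0\leq\theta<1$, then
\[
e^{\theta\langle t,y\rangle-V(y)}\leq e^{\theta V^*(t)}e^{-(1-\theta)V(y)},
\]
and the right-hand side is integrable. As this holds for every such $\theta$ and $0\in D_Z$, we obtain $\theta t\in D_Z\subseteq D_A$. Letting $\theta\uparrow1$ shows that $A(t)\preceq I$ whenever $V^*(t)<\infty$.

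By the Fenchel--Moreau theorem,
\[
V(y-Q(u))+\varphi(u)=\sup_{t:\,V^*(t)<\infty}\big\{\langle t,y\rangle-V^*(t)+\varphi(u)-\langle t,Q(u)\rangle\big\}.
\]
Each function in braces is convex in $(y,u)$ by \eqref{eq:lift}, and so is the supremum. The density of $Z+Y$ is
\[
y\mapsto\mathrm{const}\cdot\int e^{-V(y-Q(u))-\varphi(u)}\,\rd u,
\]
which is log-concave by Lemma~\ref{lem:facts}. This proves part (i).

For part (ii), put $r=r(A)$, and let $(t_0,v_0)$ attain the maximum in \eqref{eq:rank}. The vector $v(t)=\adj(I-A(t))v_0$ is polynomial in $t$, and $v(t_0)$ is a nonzero multiple of $v_0$. Let $R(t)$ be an $r\times r$ minor of the linear map $c\mapsto A(c)v(t)$ such that $R(t_0)\neq0$. Since $P_A(t_0)=0$, the polynomial $R$ is not divisible by $P_A$. Lemma~\ref{lem:typical} gives $t_*\in D_Z\cap\partial D_A$ with $R(t_*)\neq0$. In particular, $v(t_*)\neq0$, and this vector spans the kernel of $I-A(t_*)$.

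After an orthogonal change of basis in $\R^N$, we have $A(t_*)=\diag(1,M)$ with $M\prec I$, and the space $\{A(c)e_1:c\in\R^m\}$ has dimension $r$ and contains $e_1$. We can therefore choose $c_1,\ldots,c_{r-1}\in\R^m$ such that
\[
A(c_l)e_1=\begin{pmatrix}0\\b_l\end{pmatrix},\qquad b_l^{\top}(I-M)^{-1}b_{l'}=\delta_{ll'}.
\]
For $0<\epsilon<1$, let $S_\epsilon$ have the law of $Z+Y$ tilted by $e^{(1-\epsilon)\langle t_*,\cdot\rangle}$. By Lemma~\ref{lem:facts}, the vector
\begin{equation}\label{eq:rescaled}
\big(\epsilon\langle t_*,S_\epsilon\rangle,\ \sqrt\epsilon\,\langle c_1,S_\epsilon\rangle,\ \ldots,\ \sqrt\epsilon\,\langle c_{r-1},S_\epsilon\rangle\big)
\end{equation}
is log-concave. Its moment generating function at $(s,w)\in\R\times\R^{r-1}$ is the ratio of the values of that of $Z+Y$ at $t_\epsilon(s,w)$ and at $t_\epsilon(0,0)$, where
\[
t_\epsilon(s,w)=(1-\epsilon+\epsilon s)t_*+\sqrt\epsilon\,\sum_lw_lc_l.
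\]
The contribution of $Z$ to this ratio tends to one as $\epsilon\downarrow0$, because $t_*\in D_Z$. With $b=\sum_lw_lb_l$,
\[
I-A(t_\epsilon(s,w))=\begin{pmatrix}\epsilon(1-s)&-\sqrt\epsilon\,b^{\top}\\-\sqrt\epsilon\,b&I-M+O(\sqrt\epsilon)\end{pmatrix}.
\]
The Schur complement of the lower block is $\epsilon(1-s-|w|^2+o(1))$. Hence, if $s+|w|^2<1$, the matrix is positive definite for small $\epsilon$, and by \eqref{eq:mgf} the ratio tends to
\[
(1-s-|w|^2)^{-a}.
\]
This is the moment generating function of $(\xi,\eta)$, where $\xi$ is gamma with shape $a$ and unit scale and, given $\xi$, the vector $\eta$ is $N_{r-1}(0,2\xi I)$. So \eqref{eq:rescaled} converges weakly to $(\xi,\eta)$, which must be log-concave. Its density is proportional to the continuous function
\[
x^{a-(r+1)/2}\exp\left(-x-\frac{|y|^2}{4x}\right),\qquad x>0,\ y\in\R^{r-1}.
\]
Log-concavity along $y=0$ forces $2a\geq r+1$. This proves part (ii). Note that the only property of $Y$ used in this part is \eqref{eq:mgf}.

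\subsection{Proof of Theorem~\ref{thm:sum}}

Part (i) is Theorem~\ref{thm:one}(ii) with $Y=Y_j$ and $Z=\sum_{i\neq j}Y_i$.

For part (ii), we first show that $D=\bigcap_iD_i$ is the intersection of the exposed $D_j$. Let $\mathcal J$ be a minimal set of indices with $\bigcap_{i\in\mathcal J}D_i=D$, and fix $j\in\mathcal J$. By minimality, $C=\bigcap_{i\in\mathcal J\setminus\{j\}}D_i$ is not contained in $D_j$. Lemma~\ref{lem:typical}, with $R=\prod_{i\neq j}P_i$, gives $t\in C\cap\partial D_j$ such that $P_i(t)\neq0$ for all $i\neq j$. The segment $[0,t)$ lies in $C\cap D_j=D$, so $t$ is in the closure of every $D_i$. Since $P_i$ vanishes on $\partial D_i$, we get $t\in D_i$ for all $i\neq j$. Thus every $j\in\mathcal J$ is exposed, as required.

We also record that
\begin{equation}\label{eq:linear}
r_j=1\quad\Longrightarrow\quad P_j\text{ has degree one}.
\end{equation}
Indeed, a vector $v$ as in \eqref{eq:rank} then satisfies $A_j(c)v=\langle b,c\rangle v$ for all $c$ and some $b\neq0$. So $1-\langle b,t\rangle$ divides the irreducible polynomial $P_j$, and equals it.

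Now assume \eqref{eq:criterion}, and let $j$ be exposed. We claim that $Y_j$ is log-concave. Under condition (a), this follows from Lemma~\ref{lem:single}. Under condition (b) with $r_j=1$, \eqref{eq:linear} shows that $Y_j$ is a fixed vector times a gamma variable of shape $a_j\geq1$. Under condition (b) with $r_j\geq2$, the integer $2a_j$ is at least $4$. Then $Y_j$ is a $\Gamma(2,A_j)$ vector plus, if $a_j>2$, an independent $\Gamma(a_j-2,A_j)$ vector, so Lemma~\ref{lem:single} and Theorem~\ref{thm:one}(i) apply.

The sum $Z$ of the exposed summands is therefore log-concave, and $D_Z=D\subseteq D_i$ for every $i$. Add the hidden summands one at a time. Each addition leaves the domain equal to $D$, and preserves log-concavity by Theorem~\ref{thm:one}(i). Nothing in either part changes if the hidden summands are noncentral.

\subsection{Proof of Corollary~\ref{cor:wishart}}

Give $\Sym_p$ the trace inner product, and write $\Sigma_j=B_jB_j^{\top}$, where $B_j$ has $N_j=\operatorname{rank}\Sigma_j$ columns. Then $\varepsilon_jW_j\sim\Gamma(n_j/2,A_j)$ with $A_j(T)=2\varepsilon_jB_j^{\top}TB_j$. This pencil maps onto $\Sym_{N_j}$. Hence $r_j=N_j$, and $P_j$ is irreducible because the determinant of a generic symmetric matrix is irreducible. The linear part of $P_j$ is $-2\varepsilon_j\tr(\Sigma_jT)$, so the $P_j$ are distinct. Theorem~\ref{thm:sum} gives the criterion. The description of the exposed indices follows from \eqref{eq:exposed} by rescaling $T$, since $A_j(T)$ and $2\varepsilon_j\Sigma_jT$ have the same nonzero eigenvalues.

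For part (a), we have $D_j=\{T:2T\prec\Sigma_j^{-1}\}$. Suppose that $E_j\subseteq\bigcup_{i\neq j}E_i$. Then every $v\neq0$ satisfies $v^{\top}\Sigma_i^{-1}v\leq v^{\top}\Sigma_j^{-1}v$ for some $i\neq j$, so $j$ is hidden. Otherwise, some unit vector $v$ satisfies $v^{\top}(\Sigma_i^{-1}-\Sigma_j^{-1})v>0$ for all $i\neq j$. Put $2T=\Sigma_j^{-1}-K(I-vv^{\top})$. Then $T\notin D_j$, whereas for $i\neq j$ the matrix
\[
\Sigma_i^{-1}-2T=\Sigma_i^{-1}-\Sigma_j^{-1}+K(I-vv^{\top})
\]
is positive definite when $K$ is large. So $j$ is exposed.

Part (b) follows because $E_2\subseteq E_1$ if and only if $\Sigma_2\preceq\Sigma_1$. In part (c), the choices $T=\pm I$ show that both summands are exposed. For part (d), diagonalizing $C$ expresses $XCX^{\top}$ as a signed sum of independent Wishart matrices, one for each distinct nonzero eigenvalue $c$. Its signed scale is $c\Sigma$, and its degrees of freedom are the multiplicity of $c$. The exposed summands are those with the largest $|c|$ for each sign.

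\subsection{Proof of Corollary~\ref{cor:KP}}

The polynomial $P(t)=\det(I-\Sigma\diag(t))$ has degree one in each variable. A nontrivial factorization would thus split the variables into two nonempty groups. For $i$ and $l$ in different groups, comparing the coefficients of $t_i$, $t_l$ and $t_it_l$ would give $\Sigma_{ii}\Sigma_{ll}-\Sigma_{il}^2=\Sigma_{ii}\Sigma_{ll}$. This contradicts the irreducibility of $\Sigma$, so $P$ is irreducible.

By Lemma~\ref{lem:typical}, $P$ has a zero $t$ at which none of its partial derivatives vanishes. The matrix $\Sigma^{-1}-\diag(t)$ is then singular, and all diagonal entries of its adjugate are nonzero. Its kernel is therefore spanned by a vector $w$ with no zero coordinate. The kernel of $I-A(t)$ is spanned by $v=\Sigma^{-1/2}w$, and the vectors $A(c)v=\Sigma^{1/2}\diag(c)w$ fill $\R^p$. Thus $r(A)=p$, and likewise $r(-A)=p$.

Part (b) now follows from Theorem~\ref{thm:sum}. In part (a), sufficiency is Lemma~\ref{lem:single}. Necessity is Theorem~\ref{thm:one}(ii) with $Z=0$, whose proof applies to any law satisfying \eqref{eq:mgf}.

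\subsection{Proof of Corollary~\ref{cor:scalar}}

If the exposed summands have shapes at least one, they are log-concave by \cite[Lemma 2.2]{GO}. Their sum is log-concave, and its domain is contained in that of every summand. Repeated use of Theorem~\ref{thm:one}(i) gives the first assertion. The second is Theorem~\ref{thm:one}(ii) with $Y=\varepsilon_jG_j$, $Z=\sum_{i\neq j}\varepsilon_iG_i$ and $r(A)=1$.

\subsection{Proof of Corollary~\ref{cor:real}}

We use the Helton--Vinnikov theorem \cite{HV,LPR}. It states that, if a polynomial $P\in\R[t_1,t_2]$ of degree $d\geq1$ satisfies $P(0)=1$, and $s\mapsto P(st)$ has only real zeros for every $t\in\R^2$, then $P=P_A$ for a real symmetric pencil $A$ of size $d$.

The left-hand side of \eqref{eq:factor} has this real-zero property, and hence so does each factor. Thus $P_j=P_{A_j}$ with $N_j=\deg P_j$ and $D_j=D_{A_j}$. Comparing moment generating functions gives
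\[
\tfrac12(x^{\top}H_1x,\,x^{\top}H_2x)=_dY_1+\cdots+Y_k,
\]
where the $Y_j\sim\Gamma(n_j/2,A_j)$ are independent. By \eqref{eq:linear} and the bound $r_j\leq\min\{2,N_j\}$, we have $r_j=1$ for linear factors and $r_j=2$ for all others. In Theorem~\ref{thm:sum}, factors of degree at most two satisfy condition (a), and the others satisfy condition (b) unless $n_j=3$.

\subsection{Proof of Corollary~\ref{cor:complex}}

We treat two vectors together. The first is $S=(z^*H_1z,z^*H_2z)$, for which we put $\mathcal H(t)=H(t)$. The second is $S=(|z|^2,z^*H_1z,z^*H_2z)$, for which we put $\mathcal H(t)=t_0I+t_1H_1+t_2H_2$. In both cases, $S$ has moment generating function $1/P$, where $P(t)=\det(I-\mathcal H(t))$.

Write $P=\prod_jP_j^{n_j}$ with distinct irreducible factors. Each factor has the form $P_{A_j}$ for a real pencil of size $\deg P_j$. In the first case, this is the Helton--Vinnikov theorem. In the second, the factors are those of \eqref{eq:factor} homogenized with the variable $1-t_0$, together with $1-t_0$ itself if \eqref{eq:factor} has degree less than $N$. Homogenization adds $t_0I$ to the pencil.

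Thus $S$ is a sum of independent $\Gamma(n_j,A_j)$ vectors. As $m\leq3$ and $2n_j$ is even, condition (b) of Theorem~\ref{thm:sum} always holds. By \eqref{eq:linear}, $r_j=1$ for linear factors and $r_j\in\{2,3\}$ otherwise. So $S$ fails to be log-concave exactly when some exposed nonlinear factor has $n_j=1$.

Suppose that $P_j$ is such a factor. Lemma~\ref{lem:typical} gives $t\in\partial D_j\cap\bigcap_{i\neq j}D_i$ at which $I-A_j(t)$ has a one-dimensional kernel. Then $s\mapsto P(st)$ has no zero in $[0,1)$ and a simple zero at $1$. Hence $1$ is the largest eigenvalue of $\mathcal H(t)$, and it is simple. If its eigenvector were common to $H_1$ and $H_2$, then $P$ would have a linear factor vanishing at $t$. This is impossible, because $P_j$ is the only factor that vanishes there.

Conversely, suppose that the largest eigenvalue of $\mathcal H(t)$ is positive and simple, with an eigenvector $v$ that is not common to $H_1$ and $H_2$. Rescale $t$ so that this eigenvalue is $1$. Exactly one factor $P_j$ vanishes at $t$, it has $n_j=1$, and $t\in D_i$ for $i\neq j$. So $j$ is exposed, and it remains to show that $P_j$ is nonlinear.

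If $P_j=1-\ell$ with $\ell$ linear, then $\ell(c)$ is an eigenvalue of $\mathcal H(c)$ for all $c$ near $t$, and by continuity it is the largest one. Hence $\ell(c)I-\mathcal H(c)\succeq0$ near $t$. The linear function $c\mapsto v^*(\ell(c)I-\mathcal H(c))v$ is nonnegative near $t$ and zero at $t$, so it vanishes identically. By positive semidefiniteness, $\mathcal H(c)v=\ell(c)v$ for all $c$ near $t$, contrary to the choice of $v$.

For the first vector, this proves part (a). For the second, the sign of the largest eigenvalue can be adjusted through $t_0$, so the eigenvector condition in part (b) is equivalent to log-concavity of $S$. The variable $|z|^2$ is gamma with shape $N$ and is independent of $z/|z|$. Hence $S$ has a density if and only if the numerical measure has a density $\psi$, and it is then proportional to
\[
e^{-y_0}\,y_0^{N-3}\,\psi(y_1/y_0,\,y_2/y_0),\qquad y_0>0.
\]
By linear independence, $S$ is not concentrated on a hyperplane. A nonnegative function that is homogeneous of degree $N-3>0$ is log-concave if and only if its $(N-3)$th root is concave on a convex support. Part (b) now follows from Lemma~\ref{lem:facts}.

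\end{document}
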